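# Nonparametric Effects of Composite Scores: Sharp Bounds and Optimal Scoring of Ordinal Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quality of life questionnaire consists of $d$ ordinal items with $K$ categories each. A treatment can be assessed through the Wilcoxon–Mann–Whitney effects $p^{(1)},\dots,p^{(d)}$ of the items, or through the effect $p_\phi$ of a composite score $\phi$. We ask what the first analysis implies about the second. The answer is expressed by the smallest constant $\Lambda$ such that $1-p_\phi\le\Lambda\max_l(1-p^{(l)})$ for all joint distributions. For $K\ge5$ and every scoring of the categories, we obtain a bound on $\Lambda$ that holds for all $d$ and is sharp for long questionnaires. It equals $K-1$ for the ordinary sum score. Its minimum is $1/(1-4^{-1/(K-1)})$, attained by a unique scoring with geometric spacing. No fixed composite, linear or not, does asymptotically better unless some item retains a non-vanishing influence. Ranking removes the dependence on $K$: the effect of the rank-sum composite always lies between $2\bar p-1$ and $2\bar p$, where $\bar p$ is the average item effect. The constant 2 is asymptotically optimal among all composites.

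*Keywords:* Quality of life outcomes; Relative effect; Composite score; Ordinal data; Rank sum; Missing data

## 1. Introduction

Questionnaires with many ordinal items are common endpoints in clinical and behavioural studies. They are usually reported through a composite, most often the sum of the item codes. The nonparametric alternative keeps the items apart and estimates one Wilcoxon–Mann–Whitney (WMW) effect for each. Brunner et al. [1] developed this approach for independent samples. Cui and Harrar [2] extended it to partially paired data with arbitrary missing patterns, and proposed it as a replacement for the analysis of composite scores. Dobler et al. [3] recently studied resampling for multivariate effects under random missingness.

These methods leave open how the two analyses are related. If every item shows a large effect, must the overall score show one as well? Does the answer depend on how the items are combined?

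Several lines of work come close to these questions. O'Brien [4] proposed summing the item ranks, and Huang et al. [5] adapted that test to the nonparametric Behrens–Fisher problem. It compares the *means* of the rank sums, so it measures the average item effect and not the effect of the composite. Kimeldorf et al. [6] and Bond and Lang [7] studied how comparisons based on one ordinal variable change with its scoring. Rüschendorf [8] bounded the distribution of a sum whose marginal distributions are fully known. Recent bounds for related effects concern binned data [9] and potential outcomes [10]. We know of no earlier bound for the effect of a composite in terms of item effects, apart from the elementary union bound, which deteriorates with the number of items.

The aim of this paper is to give sharp bounds that are free of the number of items, and to identify the composites for which they are strongest. Two-point distributions play the role that they play in extremal nontransitive cycles (Usiskin [11]). The use of sharp thresholds to extend a voting paradox to all rules without influential voters follows an idea of Kalai [12].

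Section 2 gives an example, and Section 3 introduces the model. Additive scores are treated in Section 4, general composites in Section 5, and the rank-sum composite in Section 6. Section 7 contains numerical values and consequences for incomplete data. Section 8 discusses the limits of the results. The longer proofs are in the Appendix.

## 2. Motivating Example

The Pediatric Asthma Quality of Life Questionnaire (PAQLQ), used in the trial analysed in [2], has 23 items rated from 1 to 7. Consider the following hypothetical outcome. Before an intervention, every child answers 6 on every item. Afterwards, every child answers 1 on four randomly chosen items and 7 on the other nineteen.

Each item then has effect $19/23\approx0.826$, which indicates a large improvement. Yet the total score of every child falls from 138 to 137, so the total score has effect 0. We will see that this example is extremal for the PAQLQ. We will also see that another scoring of the seven categories, or a ranking of the items, rules out such a complete reversal at this effect size.

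## 3. Statistical Model and Amplification Constant

Let $\mathbf X=(X_1,\dots,X_d)$ and $\mathbf Y=(Y_1,\dots,Y_d)$ be independent draws from the joint distributions of the responses under treatments 1 and 2. The dependence among the items is arbitrary. Relative effects depend only on these two distributions, so it does not matter whether the study itself is paired.

Let $c(t)=0,\frac12,1$ according as $t<0$, $t=0$, $t>0$. For a real function $\phi$ of the response vector, define
$$p^{(l)}=E\,c(Y_l-X_l),\qquad p_{\min}=\min_l p^{(l)},\qquad p_\phi=E\,c\{\phi(\mathbf Y)-\phi(\mathbf X)\}.$$
Sections 4 and 5 use the following assumption.

**Assumption 3.1.** Every item takes values in $\{0,1,\dots,k\}$, where $k=K-1\ge4$.

A *composite* is a function $\phi$ that is strictly increasing in each item. Its *amplification constant* $\Lambda(\phi)$ is the smallest $\Lambda$ such that
$$1-p_\phi\le\Lambda\,(1-p_{\min})$$
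for all distributions of $\mathbf X$ and $\mathbf Y$. Exchanging the treatments gives the companion bound $p_\phi\le\Lambda\max_lp^{(l)}$. In particular, $p_\phi>\frac12$ is guaranteed when all item effects exceed $1-1/(2\Lambda)$.

The union bound follows from $c\{\phi(x)-\phi(y)\}\le\sum_lc(x_l-y_l)$ and gives $\Lambda(\phi)\le d$.

## 4. Additive Scores

### 4.1 A Sharp Bound

Fix category scores $0=s_0<s_1<\dots<s_k=1$ and positive weights $w_l$ with sum 1. Write $s(j)=s_j$ and
$$S(x)=\sum_{l=1}^d w_l\,s(x_l).$$
For $j=1,\dots,k$, define
$$r_j=\max\{ab:\ a,b\in[0,1],\ a(1-s_{j-1})+bs_j\le1\},\qquad r(s)=\max_jr_j. \tag{1}$$
The maximum in $r_j$ is attained with equality in the constraint, at
$$(a_j,b_j)=\begin{cases}\big(\tfrac{1-s_j}{1-s_{j-1}},\,1\big),& s_j\le\frac12,\\[3pt] \big(\tfrac1{2(1-s_{j-1})},\,\tfrac1{2s_j}\big),& s_{j-1}<\frac12<s_j,\\[3pt] \big(1,\,\tfrac{s_{j-1}}{s_j}\big),& s_{j-1}\ge\frac12.\end{cases}$$
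Put $\psi(t)=1/\{2(1-t)\}$ for $t\le\frac12$ and $\psi(t)=2t$ for $t\ge\frac12$. In all three cases $r_j=\psi(s_{j-1})/\psi(s_j)$. Therefore, whatever the scoring,
$$r_1r_2\cdots r_k=\psi(0)/\psi(1)=\tfrac14. \tag{2}$$
In particular, $r(s)\ge4^{-1/k}>\frac23$ under Assumption 3.1.

Let $\langle j\rangle$ denote the point mass at $j$, and set
$$A_j=a_j\langle j-1\rangle+(1-a_j)\langle k\rangle,\qquad B_j=b_j\langle j\rangle+(1-b_j)\langle0\rangle. \tag{3}$$
These two distributions have the same mean score. Nevertheless, an independent draw from $B_j$ exceeds one from $A_j$ with probability at least $a_jb_j=r_j$. The first lemma says that no pair of distributions does worse than the worst of these.

**Lemma 4.1.** *Under Assumption 3.1, let $X$ and $Y$ be independent responses to one item. If $Es(X)\ge Es(Y)$, then $E\,c(Y-X)\le r(s)$.*

The second lemma extends this to an arbitrary part of the sample space. It is the main step, because $X$ and $Y$ are no longer independent on such a part.

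**Lemma 4.2.** *Under Assumption 3.1, let $X$ and $Y$ be independent, and let $h:\{0,\dots,k\}^2\to[0,1]$. If $E[h(X,Y)\{s(X)-s(Y)\}]\ge0$, then*
$$\{1-r(s)\}\,E\,h(X,Y)\le E\,c(X-Y).$$

*Proof.* Both lemmas are proved in the Appendix. ∎

**Theorem 4.1.** *Under Assumption 3.1, the following hold.*

1. *For every $d$, all weights and all distributions,*
$$1-p_S\le P\{S(\mathbf X)\ge S(\mathbf Y)\}\le\frac{1-p_{\min}}{1-r(s)}.$$
2. *As $\max_lw_l\to0$, $\Lambda(S)\to1/\{1-r(s)\}$.*

*Proof.* Let $\mathcal E=\{S(\mathbf X)\ge S(\mathbf Y)\}$. Then
$$\sum_lw_l\,E[\{s(X_l)-s(Y_l)\}1_{\mathcal E}]\ge0,$$
so the term of some item $l$ is nonnegative. This is the usual subadditivity argument for expected shortfall. Apply Lemma 4.2 to that item with $h=P(\mathcal E\mid X_l,Y_l)$. It gives $\{1-r(s)\}P(\mathcal E)\le1-p^{(l)}$, which proves part 1.

For part 2, choose $j$ with $r_j=r(s)$, and fix $\delta\in(0,1)$. Let all coordinates be independent, with $X_l\sim A_j$ and $Y_l\sim(1-\delta)B_j+\delta\langle0\rangle$. Then $p_{\min}\ge(1-\delta)r(s)$. The difference $S(\mathbf X)-S(\mathbf Y)$ has mean $\delta b_js_j>0$ and variance at most $\max_lw_l$. Hence $p_S\to0$ by Chebyshev's inequality, and
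$$\liminf\Lambda(S)\ge\frac1{1-(1-\delta)r(s)}.$$
Let $\delta\to0$. ∎

### 4.2 Optimal Scores

**Theorem 4.2.** *For every scoring, $r(s)\ge4^{-1/k}$. Equality holds only for*
$$s_j^*=\begin{cases}1-4^{-j/k},& j\le k/2,\\ 4^{\,j/k-1},& j\ge k/2.\end{cases}$$
*Under Assumption 3.1, the smallest limiting amplification constant of an additive score is therefore*
$$\Lambda_K^*=\frac1{1-4^{-1/(K-1)}}.$$

*Proof.* By (2), $r(s)\ge4^{-1/k}$, with equality exactly when every $r_j$ equals $4^{-1/k}$. This means $\psi(s_j)=\frac12 4^{j/k}$ for all $j$. Invert $\psi$ and apply Theorem 4.1. ∎

The gaps between the optimal scores are narrowest in the middle of the scale and widen geometrically towards both ends. For large $K$, $\Lambda_K^*\sim(K-1)/\log4$.

For $s^*$, the bound of Theorem 4.1 is asymptotically attained at every value of $p_S$. To see this, take $j=k$ in the proof of part 2, so that $\mathbf X\equiv(k-1,\dots,k-1)$. Draw $\mathbf Y$ as in that proof with probability $\beta$, and otherwise put $\mathbf Y=(k,\dots,k)$. Both $1-p_S$ and $1-p_{\min}$ are then multiplied by $\beta$.

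### 4.3 The Ordinary Sum

For equal spacing and equal weights, the bound has a refinement for finite $d$.

**Proposition 4.1.** *Under Assumption 3.1, let $d\ge2$ and $T(x)=\sum_lx_l$. Then*
$$1-p_T\le\frac{d\,k}{d+1}\,(1-p_{\min}).$$
*If $k$ divides $d+1$, equality is attained for every value of $p_T\in[0,1]$. In all cases, $\Lambda(T)\to k$ as $d\to\infty$.*

*Proof.* We may assume $1-p_{\min}\le\frac49$, since otherwise the right side exceeds 1. Consider one item $(X,Y)$, and put $q=E\,c(X-Y)\le\frac49$. The function
$$\sigma(x,y)=k\,c(x-y)-(x-y+1)_+$$
equals $-1$ at $(k,0)$ and is nonnegative elsewhere. It is at least 1 on the disjoint sets $\{x=k,\ y\ge2\}$ and $\{x\le k-2,\ y=0\}$.

Let
$$u=P(X=k)\le u'=P(X\ge k-1),\qquad v=P(Y=0)\le v'=P(Y\le1).$$
Then $u'v'\le q$. If $uv=0$, clearly $E\sigma\ge0$. Otherwise,
$$E\sigma\ge u(1-v')+v(1-u')-uv\ge uv\Big(\frac1{u'}+\frac1{v'}-3\Big)\ge uv\Big(\frac2{\sqrt q}-3\Big)\ge0.$$
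Thus $E(X_l-Y_l+1)_+\le k(1-p^{(l)})$ for every $l$. For integer $t$ we have $c(t)\le(t+d)_+/(d+1)$. Consequently,
$$1-p_T\le\frac1{d+1}\sum_lE(X_l-Y_l+1)_+\le\frac{dk}{d+1}(1-p_{\min}).$$

For sharpness, let $m=\lceil(d+1)/k\rceil$ and $\mathbf X\equiv(k-1,\dots,k-1)$. Start from $\mathbf Y=(k,\dots,k)$ and, with probability $\beta$, set $m$ randomly chosen coordinates to 0. Then $1-p_T=\beta$ and $1-p^{(l)}=\beta m/d$. The ratio $d/m$ tends to $k$, and it equals $dk/(d+1)$ when $k$ divides $d+1$. ∎

## 5. Extension to General Composites

One might hope to improve on $\Lambda_K^*$ with medians, trimmed means, item-specific scores or other nonlinear rules. Some restriction is needed to make this question meaningful. The lexicographic composite satisfies $1-p_\phi\le P(X_1\ge Y_1)\le2(1-p^{(1)})$, but only because it lets the first item decide.

Let $\nu$ be a distribution on the categories and $U\subset\{0,\dots,k\}^d$. The *influence* $I_l(U,\nu)$ is the probability that membership in $U$ depends on coordinate $l$, when the other coordinates are drawn independently from $\nu$. Let $\tau(\phi)$ be the supremum of $I_l(U,\nu)$ over all items $l$, all sets $U=\{\phi>t\}$, and all $\nu$ that give each category probability at least $1/(4K)$.

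**Theorem 5.1.** *Under Assumption 3.1, there are constants $L_K$ and $C_K$ with the following property. Let $\phi$ be any composite, and put $L=\log\{1/\tau(\phi)\}$. If $\phi$ is invariant under a transitive group of permutations of the items, one may instead put $L=\log d$. If $L\ge L_K$, there are distributions for which*
$$p_{\min}\ge4^{-1/k}-C_K\frac{\log L}{L}\qquad\text{and}\qquad p_\phi\le\frac3L.$$
*Moreover, $\Lambda(\phi)\ge\Lambda_K^*-C_K\log L/L$.*

*Proof.* See the Appendix. ∎

Together with Theorem 4.1, this shows that the smallest amplification constant among all symmetric composites of $d$ items converges to $\Lambda_K^*$. The average of the scores $s^*$ attains this limit.

## 6. The Rank-Sum Composite

Theorem 5.1 concerns composites that are fixed in advance. We now let the scores depend on the distributions. Assumption 3.1 is dropped, so the items may be discrete or continuous.

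Fix $\lambda\in(0,1)$. Let $\mathbf Z$ follow the distribution of $\mathbf X$ with probability $\lambda$ and that of $\mathbf Y$ otherwise. For a real function $u$ of the response vector, its pooled mid-rank is
$$N_u(z)=E\,c\{u(z)-u(\mathbf Z)\}.$$
Write $N_l$ when $u$ is the $l$th coordinate. For positive weights with sum 1, put
$$R=\sum_lw_lN_l,\qquad \bar p=\sum_lw_lp^{(l)}.$$
With equal weights, $R$ is the population version of O'Brien's rank sum [4].

**Theorem 6.1.** *For all distributions, all weights and every $\lambda$, the following hold.*

1. *There is a nondecreasing function $f$ such that $p_{f(R)}\ge\bar p$.*
2. *$2\bar p-1\le p_R\le2\bar p$.*
3. *If $R(\mathbf Y)$ is larger than $R(\mathbf X)$ in the likelihood ratio order, then $p_R\ge\bar p$.*

*Proof.* We use two identities. First, $EN_u(\mathbf Y)=\lambda p_u+(1-\lambda)/2$ and $EN_u(\mathbf X)=\lambda/2+(1-\lambda)(1-p_u)$. Hence
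$$EN_u(\mathbf Y)-EN_u(\mathbf X)=p_u-\tfrac12. \tag{4}$$
Second, let $\xi$ be bounded with $E\xi(\mathbf Z)=0$, and let $\mathbf Z'$ be an independent copy of $\mathbf Z$. Symmetrization gives
$$E[N_u(\mathbf Z)\xi(\mathbf Z)]=\tfrac14E\big[\operatorname{sgn}\{u(\mathbf Z)-u(\mathbf Z')\}\{\xi(\mathbf Z)-\xi(\mathbf Z')\}\big]\le\tfrac14E|\xi(\mathbf Z)-\xi(\mathbf Z')|. \tag{5}$$
Equality holds if $\xi$ is a nondecreasing function of $u$, and in particular if $u=\xi$. This is the inequality behind the Gini correlation [13].

Let $M_1$, $M_2$ and $M$ be the distributions of $R(\mathbf X)$, $R(\mathbf Y)$ and $R(\mathbf Z)$. The density $\eta=d(M_2-M_1)/dM$ is bounded. Let $f$ be its projection in $L^2(M)$ onto the closed convex cone of nondecreasing functions. Truncation shows that $f$ is bounded. This isotonic regression is the standard construction of the ROC convex hull [14]. It satisfies
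$$\int(\eta-f)g\,dM\le0,\qquad\int(\eta-f)\Psi(f)\,dM=0 \tag{6}$$
for every bounded nondecreasing $g$ and every bounded Borel $\Psi$.

The first relation holds because $f+tg$ lies in the cone for $t>0$. For Lipschitz $\Psi$, the second holds because $f\pm t\Psi(f)$ lies in the cone for small $t$. It extends to Borel $\Psi$ because Lipschitz functions determine finite signed measures.

Put $\xi=f(R)$. By (6), $E\xi(\mathbf Z)=0$. The function $N_\xi$ has the form $\Psi(\xi)$. Thus (4), (5) and (6) give
$$\begin{aligned}\bar p-\tfrac12&=\int t\,\eta(t)\,dM(t)\le\int t f(t)\,dM(t)=\sum_lw_lE[N_l(\mathbf Z)\xi(\mathbf Z)]\\&\le E[N_\xi(\mathbf Z)\xi(\mathbf Z)]=\int\Psi(f)\,\eta\,dM=p_\xi-\tfrac12.\end{aligned}$$
This proves part 1. Since $f$ is nondecreasing,
$$p_R\ge P\{R(\mathbf X)<R(\mathbf Y)\}\ge P\{\xi(\mathbf X)<\xi(\mathbf Y)\}\ge2p_\xi-1\ge2\bar p-1.$$
Exchanging the treatments gives the upper bound in part 2.

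In part 3, $\eta$ is nondecreasing, so $f=\eta$. By (4), $p_R-\frac12=E[N_R(\mathbf Z)\xi(\mathbf Z)]$. The equality case of (5) then gives $p_R=p_\xi$. ∎

The factor 2 is reminiscent of the fact that twice an average of p-values is a p-value [8]. It cannot be reduced by any choice of composite.

**Proposition 6.1.** *Let $d\ge2$ and $\beta\in[0,1]$. There are distributions on $\{0,1\}^d$ with $p^{(l)}=1-\beta/2-1/(2d)$ for all $l$, under which every composite has effect*
$$p_\phi=2\bar p-1+1/d.$$
*This includes composites chosen with knowledge of the distributions.*

*Proof.* Let $\mathbf X=(1,\dots,1)$ with probability $\beta$, and $\mathbf X=(0,\dots,0)$ otherwise. Let $\mathbf Y$ have a single zero in a uniformly chosen position. For binary items, $p^{(l)}=\frac12+\frac12(EY_l-EX_l)$, which is the stated value. Strict monotonicity gives $p_\phi=1-\beta$. ∎

Taking $\beta=1$ shows that every composite has $\Lambda\ge2d/(d+1)$. Taking $\beta=1-1/d$ makes the two marginal distributions of each item identical, while $p_\phi=1/d$. So the null hypothesis $p^{(1)}=\dots=p^{(d)}=\frac12$ tested in [1, 2] is compatible with an almost maximal effect on every composite.

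## 7. Numerical Values and Incomplete Data

Table 1 compares the three composites. The bounds hold for every $d$ and are sharp as $d\to\infty$.

**Table 1.** Amplification constants. In parentheses is the value above which the item effects guarantee a composite effect greater than $\frac12$.

| $K$ | Ordinary sum | Optimal scores | Rank sum |
|---|---|---|---|
| 5 | 4 (0.875) | 3.414 (0.854) | 2 (0.750) |
| 7 | 6 (0.917) | 4.847 (0.897) | 2 (0.750) |
| 11 | 10 (0.950) | 7.725 (0.935) | 2 (0.750) |

For the rank sum, only the *average* item effect has to exceed 0.75. On a scale from 1 to 7, the optimal scores are approximately
$$1,\quad2.24,\quad3.22,\quad4,\quad4.78,\quad5.76,\quad7.$$

For the PAQLQ, $k=6$ divides $d+1=24$. By Proposition 4.1, the amplification constant of the total score is exactly $23/4$, and the example of Section 2 attains it. The smallest threshold that guarantees the direction of the total score is $21/23\approx0.913$.

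The bounds are also useful when items are missing. If no subject answers all items, the effect of a composite is in general not identified. The item effects can still be estimated. Under the conditions of [2, Section 6], $\sqrt n(\hat{\mathbf p}-\mathbf p)$ is asymptotically normal, and its covariance matrix has a consistent estimator $\hat{\mathbf V}=(\hat v^{(l,m)})$. Let $z_\alpha$ be the upper $\alpha$-quantile of the standard normal distribution. Theorems 4.1 and 6.1 show that
$$1-\frac{\max_l\{1-\hat p^{(l)}+z_\alpha(\hat v^{(l,l)}/n)^{1/2}\}}{1-r(s)}\qquad\text{and}\qquad2\{\mathbf w^\top\hat{\mathbf p}-z_\alpha(\mathbf w^\top\hat{\mathbf V}\mathbf w/n)^{1/2}\}-1$$
are lower confidence bounds for $p_S$ and $p_R$, respectively, with asymptotic coverage at least $1-\alpha$. The first needs no multiplicity adjustment, because it can fail only if the bound for the item with the smallest true effect fails.

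## 8. Discussion

An analysis of item effects and an analysis of a composite answer different questions. For every fixed composite that spreads influence over many items, the possible disagreement grows linearly with the number of categories. Rescoring can reduce the constant by a factor approaching $\log4$, and nonlinear rules achieve nothing further. Ranking the items reduces it to 2, whatever the scale.

The constants describe worst cases, and typical data may show much closer agreement. Part 3 of Theorem 6.1 gives one condition under which the rank sum loses nothing.

Three cases remain unresolved here:

- For $K\le4$, the proof of Theorem 4.1(1) works with $r(s)$ replaced by $\max\{r(s),\frac23\}$, but we do not claim sharpness.
- Theorem 5.1 is asymptotic and does not identify the best composite for a fixed small $d$.
- Theorem 5.1 optimizes the constant $\Lambda$. It does not exclude a composite with a better bound at the single value $p_\phi=\frac12$.

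## 9. Appendix

Both lemmas use a standard reduction, in the spirit of Hoeffding [15]. On a probability simplex intersected with a closed half-space, a linear function attains its extrema at points with at most two nonzero coordinates. Suppose that independent $X,Y$ satisfy $Eg_1(X,Y)\ge0$ and $Eg_2(X,Y)>0$. Applying this fact first to the distribution of $X$ and then to that of $Y$, we may assume that each has at most two atoms.

In Sections 9.1 and 9.2, write $r=r(s)>\frac23$.

### 9.1 Proof of Lemma 4.1

Write $p=E\,c(Y-X)$. By the reduction, it suffices to treat variables with at most two atoms. The reflection
$$(X,Y,s_j)\mapsto(k-Y,\ k-X,\ 1-s_{k-j})$$
preserves $p$, $r$ and the hypothesis. Also, $(a,b)=(1,s_{j-1}/s_j)$ is feasible in (1), so
$$s_{j-1}/s_j\le r\quad\text{for all }j. \tag{7}$$

*One variable is constant.* By reflection, assume $X\equiv x$. If $Y\le x$ almost surely, then $p\le\frac12$. Otherwise $Y$ has an atom above $x$, and the hypothesis forces its other atom to lie below $x$. Then $p=P(Y>x)$ and $p\,s_{x+1}\le Es(Y)\le s_x$. Hence $p\le r$ by (7).

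*Both variables have two atoms.* Let these be $x_1<x_2$ and $y_1<y_2$, and put $a=P(X=x_1)$ and $b=P(Y=y_2)$. The hypothesis forces $y_1<x_2$. We may assume $x_1<y_2$, since otherwise $p\le\frac12$. With $e_i=c(y_i-x_i)$,
$$p=e_1a+e_2b+(1-e_1-e_2)ab.$$

The difference $Es(X)-Es(Y)$ is constant along a line of negative slope through $(a,b)$, and $ab$ is concave along this line. If $e_1+e_2\ge1$, then $p$ is convex along it. We can therefore move to the boundary of $[0,1]^2$ without decreasing $p$, and there one variable is constant. Up to reflection, two cases remain.

If $(e_1,e_2)=(0,0)$, then $p=ab$. With $j=x_1+1\le y_2$,
$$bs_j\le Es(Y)\le Es(X)\le as_{j-1}+1-a.$$
Thus $(a,b)$ is feasible in (1), and $p\le r_j\le r$.

If $(e_1,e_2)=(0,\frac12)$, then $p=b(1+a)/2$. With $j=x_2=y_2$,
$$bs_j\le Es(Y)\le Es(X)\le as_{j-1}+(1-a)s_j.$$
By (7), $b\le1-a(1-r)$, so
$$p\le\tfrac12(1+a)\{1-a(1-r)\}.$$
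The derivative of the right side on $[0,1]$ is at least $\{1-3(1-r)\}/2\ge0$. Its maximum is therefore its value at $a=1$, which is $r$. ∎

### 9.2 Proof of Lemma 4.2

Suppose that the conclusion fails. Apply the reduction with
$$g_1(x,y)=h(x,y)\{s(x)-s(y)\},\qquad g_2(x,y)=(1-r)h(x,y)-c(x-y).$$
We may then assume that $X\in\{x_1,x_2\}$ and $Y\in\{y_1,y_2\}$, with $x_1<x_2$ and $y_1<y_2$. An atom of mass zero is added if necessary.

Number the four cells as
$$0=(x_2,y_1),\qquad1=(x_1,y_1),\qquad2=(x_2,y_2),\qquad3=(x_1,y_2).$$
In cell $i$, let $\pi_i$ be the probability, $D_i$ the value of $s(x)-s(y)$, and $c_i$ the value of $c(x-y)$. Then $\pi_0\pi_3=\pi_1\pi_2$ by independence. Also, $D_1$ and $D_2$ lie strictly between $D_3$ and $D_0$.

Redistribute the total mass $Eh>0$ by filling the cells in order of decreasing $D_i$, giving cell $i$ a mass $m_i\le\pi_i$. This cannot decrease $E[h\{s(X)-s(Y)\}]$. Hence
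$$\sum_im_iD_i\ge0,\qquad\sum_im_ic_i\le E\,c(X-Y)<(1-r)\sum_im_i.$$
Either $m_3=0$, or the other three cells are full. In both cases $m_0m_3\le m_1m_2$. After normalization, $m$ belongs to the convex set
$$\mathcal C=\Big\{m\ge0:\ \sum_im_i=1,\ \ \sum_im_iD_i\ge0,\ \ \sum_im_ic_i<1-r\Big\}.$$

A probability vector with $m_0m_3=m_1m_2$ is the joint distribution of two independent variables. By Lemma 4.1, no such vector belongs to $\mathcal C$. Since $\mathcal C$ is connected, it follows that
$$m_0m_3<m_1m_2\quad\text{throughout }\mathcal C. \tag{8}$$

Minimizing $\sum_im_ic_i$ shows that $\mathcal C$ contains a point with at most two nonzero coordinates. By (8), these are $m_1$ and $m_2$, and both are positive. If $D_1$ and $D_2$ were both nonnegative, then $\sum_im_ic_i\ge\frac12>1-r$. So one of them is negative and the other is positive.

Say $D_1>0$; the other case is identical. Then $D_0>D_1>0$ and $c_0=c_1=1$. Moving all the mass of cell 1 to cell 0 gives a point of $\mathcal C$ with $m_1=0$. This contradicts (8). ∎

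### 9.3 Proof of Theorem 5.1

We use the following influence inequalities ([16] and [17, Section 3]). There is an absolute constant $c_0>0$ such that, for every finite probability space $(\Omega,\nu)$ and every $U\subset\Omega^d$ with $\nu^d(U)=\mu$,
$$\max_lI_l(U,\nu)\ge c_0\,\mu(1-\mu)\frac{\log d}{d}. \tag{9}$$
If all influences are at most $\tau$, then also
$$\sum_lI_l(U,\nu)\ge c_0\,\mu(1-\mu)\log\frac1{2\tau}. \tag{10}$$

**Step 1: a cycle.** Let $r=4^{-1/k}$, and take $A_j,B_j$ from (3) for the scores $s^*$. Choose probabilities $\omega_1,\dots,\omega_k>0$ such that
$$\omega_jb_j=\omega_{j+1}a_{j+1},\qquad j=1,\dots,k-1.$$
The mixtures $\sum_j\omega_jA_j$ and $\sum_j\omega_jB_j$ then agree at $1,\dots,k-1$. They also have the same total mass and the same mean score. Hence they agree at $0$ and $k$ as well. Call this common distribution $\pi$.

The two representations give $\pi(j-1)=\omega_ja_j$ and $\pi(j)=\omega_jb_j$. The ratio $b_j/a_j$ equals $1/r$ for $j\le k/2$ and $r$ for $j\ge k/2+1$. For the middle index when $k$ is odd, it equals 1. Therefore $\pi(j)$ is proportional to $r^{|j-k/2|}$, which lies in $[\frac12,1]$. In particular,
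$$\pi(j)\ge\frac1{2K}\quad\text{for all }j,\qquad\pi(0)=\pi(k)\le\tfrac12.$$

**Step 2: a sharp threshold.** For $0\le t\le\frac12$, let $\pi_t=(1-t)\pi+t\langle0\rangle$ and $\mu_t=\pi_t^d$. Every category has $\pi_t$-probability at least $1/(4K)$.

Let $U$ be an upper level set of $\phi$. Since $U$ is increasing, membership depends on coordinate $l$ exactly when it changes between $x_l=0$ and $x_l=k$. Differentiating the product measure gives
$$-\frac{d}{dt}\mu_t(U)\ge\pi(k)\sum_lI_l(U,\pi_t).$$
If $L=\log\{1/\tau(\phi)\}$, apply (10). In the transitive case all influences are equal, and we apply (9). For $L\ge2\log2$, either choice gives
$$-\frac d{dt}\mu_t(U)\ge\kappa L\,\mu_t(U)\{1-\mu_t(U)\},\qquad\kappa=\min\Big\{\frac{c_0}{4K},\frac12\Big\}. \tag{11}$$

We also have $d\ge L$. This is clear if $L=\log d$. In the other case, $\{\phi>\phi(0,\dots,0)\}$ is the complement of the origin. Its influences equal $2^{1-d}$ when $\nu(0)=\frac12$ and the other categories are equally likely. Hence $\tau(\phi)\ge2^{1-d}$.

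**Step 3: separation.** Put $\delta=\log L/(\kappa L)$, and choose $L_K$ so large that $3\delta\le\frac12$ for $L\ge L_K$. Let $m$ be a median of $\phi$ under $\mu_{2\delta}$. By (11), the log odds of an upper level set decrease in $t$ at rate at least $\kappa L$. Sets of probability 0 or 1 need no argument. Consequently,
$$\mu_\delta(\phi<m)\le\frac1L,\qquad\mu_{3\delta}(\phi>m)\le\frac1L.$$

Draw a vector from $\mu_0$, and set each coordinate to 0 independently with probability $\delta$. The result has distribution $\mu_\delta$. The vector is unchanged with probability at most
$$(1-\delta/2)^d\le e^{-\delta L/2}\le1/L.$$
If it changes, $\phi$ decreases strictly. Therefore $\mu_0(\phi\le m)\le2/L$.

**Step 4: independence.** Draw $J_1,\dots,J_d$ independently from $\omega$. Given $\mathbf J=(J_1,\dots,J_d)$, draw all coordinates independently, with
$$X_l\sim A_{J_l},\qquad Y_l\sim(1-3\delta)B_{J_l}+3\delta\langle0\rangle.$$
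Unconditionally, $\mathbf X\sim\mu_0$ and $\mathbf Y\sim\mu_{3\delta}$. By Step 3,
$$P\{\phi(\mathbf X)\le\phi(\mathbf Y)\}\le\mu_0(\phi\le m)+\mu_{3\delta}(\phi>m)\le\frac3L.$$
Some value of $\mathbf J$ satisfies the same bound conditionally. Given this value, $\mathbf X$ and $\mathbf Y$ are independent, $p_\phi\le3/L$, and every item effect is at least $(1-3\delta)r$. Finally,
$$\Lambda(\phi)\ge\frac{1-3/L}{1-r+3\delta}\ge\Lambda_K^*-C_K\frac{\log L}{L}$$
for a suitable constant $C_K\ge3/\kappa$. ∎
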